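# Optimal polynomial-time rates for nested sparse canonical correlation analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse canonical correlation analysis (CCA) is usually carried out one pair at a time, and one direction of a pair is often much sparser than the other. Existing optimality theory either measures the two directions jointly, or concerns the span of all directions in a model of known rank. We determine how well each direction can be estimated, with and without a limit on computation, when the covariance matrices are unknown and the later pairs are unrestricted. Let $s\le t$ be the two sparsity levels and $N$ the effective sample size. Up to logarithmic factors, the sparser direction has minimax rate $s/N+t^2/N^2$. Under the planted clique hypothesis, its optimal polynomial-time rate is instead $s/N+st^2/N^2$. Sparse CCA therefore has a second computational barrier, which persists above the sample size $N\approx st$ at which consistent estimation becomes tractable. Both rates are attained by one family of nested estimators built from iterated lasso regressions, with no warm start or semidefinite program. The family traces a trade-off between running time and accuracy, which we match by a lower bound for low-degree tests.

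**KEYWORDS**

canonical correlation analysis, computational lower bound, lasso, minimax rate, nested solutions, planted clique

## 1 | INTRODUCTION

Many studies record two high-dimensional sets of measurements on the same subjects. The association between them may involve a few variables in one set and many in the other. In the breast cancer analysis of Mai and Zhang (2019), for instance, the leading pair on the first chromosome uses about 13 copy number measurements and 47 genes. It is natural to ask whether the simpler direction can be learned more accurately than its partner.

Consider $Y\in\mathbb R^q$ and $X\in\mathbb R^p$. The canonical pairs $(\alpha_k,\beta_k)$ successively maximize the correlation of $\alpha^TY$ and $\beta^TX$, among unit-variance combinations uncorrelated with the earlier ones (Hotelling, 1936). Denote the maxima by $\rho_1\ge\rho_2\ge\cdots$. Suppose that the leading $\alpha_k$ are $s$-sparse, the leading $\beta_k$ are $t$-sparse with $s\le t$, and their correlations are of order $\rho$. With $n$ observations, write

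$$d=p+q+n,\qquad L=\log d,\qquad N=n\rho^2 .$$

Gao et al. (2015) found the minimax rate $(s+t)L/N$ for estimating both sides jointly. They allowed residual pairs beyond those of interest and used exhaustive search. They asked whether an efficient, adaptive method could be optimal in the same generality.

Gao et al. (2017) assumed that there are no residual pairs. They showed that the span of the $\alpha_k$ then has minimax rate $sL/N$, which does not involve $t$. Their method COLAR attains this rate in polynomial time once $N\gtrsim stL$. For $s=t$ they showed that a condition of this type is needed for consistency in polynomial time. In their model there is thus a single barrier, above which computation costs nothing in rate.

Tan et al. (2018) and Gao and Ma (2023) allow residual pairs. However, they bound the joint error, and their initializers need a sample size quadratic in $s+t$. The recent bounds of Wu et al. (2025) and Xu et al. (2026) are also of first order in $t$.

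Mai and Zhang (2019) emphasized that COLAR is not nested: requesting another pair changes the earlier ones. They proposed to extract pairs successively by alternating lasso regressions, and proved that their criterion has a consistent local minimizer. In their iteration, the estimate of $\beta_k$ supplies the response used to estimate $\alpha_k$. When other pairs are present, the error in the former passes into the latter. We determine how much of this transfer can be avoided. Our results are as follows.

First, for $N\gtrsim stL$ we construct a nested polynomial-time estimator with squared error of order

$$\frac{sL}{N}+s\Big(\frac{tL}{N}\Big)^2. \tag{1}$$

Its first stage is a restarted, sample-split version of the iteration of Mai and Zhang. We prove that this stage converges globally at the sample size of COLAR, with any number of dense residual pairs.

Second, under the planted clique hypothesis, no polynomial-time estimator improves on (1) by more than logarithmic factors. The obstruction is a single residual pair that is too weak to be detected efficiently.

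Third, the minimax rate is

$$\frac{sL}{N}+\Big(\frac{tL}{N}\Big)^2. \tag{2}$$

Up to logarithms, efficient estimators therefore lose a factor $\min(s,t^2/N)$ throughout the range $st\ll N\ll t^2$. The second term of (2) is present even when the span of the $\alpha_k$ is known.

Finally, for each $1\le h\le s$, time $d^{O(h)}$ suffices to replace the factor $s$ in the second term of (1) by $s/h$. Tests of degree $h$ obey a matching lower bound.

Several ingredients have precedents. Restarting a sparse power iteration from every coordinate was analyzed for principal components by Kumar et al. (2026). Searches over subsets of size $h$ appear in Ding et al. (2024), and our recursion for angles follows Hardt and Price (2014). The leave-one-out argument for the lasso adapts ideas of Javanmard and Montanari (2018); see also Bellec and Zhang (2022). Our bias correction is of the one-step type used by Zhang and Zhang (2014) and, for CCA, by Laha et al. (2023). Second-order terms occur in the lower bounds of Cai and Guo (2017) for regression and in the upper bounds of Ma and Li (2020) for unpenalized CCA.

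The closest computational lower bound is that of Xie and Huang (2026). They give low-degree evidence, and a reduction from sparse CCA detection, for a barrier in testing a linear functional of a sparse regression vector. Our bound rests on a related hidden-block mechanism. It concerns the estimation risk of the canonical direction itself and starts from the standard planted clique problem.

Section 2 describes the estimator and Section 3 states the results. Section 4 discusses their scope. All proofs are in the supporting information.

## 2 | METHOD

### 2.1 | Formulation

We observe $n$ independent copies of $Z=(Y^T,X^T)^T\sim N(0,\Sigma)$. Fix $M>1$ and an integer $K\geq1$, and let $0<\rho\le1$. The class $\mathcal F$ consists of all $\Sigma$ that satisfy the following conditions.

**(C1)** The eigenvalues of $\Sigma_{YY}$ and $\Sigma_{XX}$ lie in $[1/M,M]$.

**(C2)** $\rho_1\le\rho$, and $\rho_k-\rho_{k+1}\ge\rho/M$ for $k\le K$.

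**(C3)** $\|\alpha_k\|_0\le s$ and $\|\beta_k\|_0\le t$ for $k\le K$, where $s\le t$.

The pairs after the $K$th may be dense and arbitrary in number. Condition (C2) implies $K\le M$. Positive constants $c,C$ depend only on $M$, and in the lower bounds also on an exponent $\varepsilon$. They may change between occurrences.

We pad $\alpha_k$ and $\beta_k$ with zeros and regard them as elements of $\mathbb R^{q+p}$. Define

$$D=\operatorname{diag}(\Sigma_{YY},\Sigma_{XX}),\quad \langle u,v\rangle=u^TDv,\quad \|u\|^2=\langle u,u\rangle,\quad T=D^{-1}(\Sigma-D).$$

The loss is $\ell(u,v)=\min(\|u-v\|^2,\|u+v\|^2)$, which is the prediction loss of Gao et al. (2017) for one direction. The operator $T$ is self-adjoint for $\langle\cdot,\cdot\rangle$, with $T\alpha_k=\rho_k\beta_k$ and $T\beta_k=\rho_k\alpha_k$.

Call $u$ a *one-block* vector if it is supported on the $Y$ coordinates or on the $X$ coordinates. Then $Tu$ is the coefficient vector in the population regression of $Z^Tu$ on the other block. On a batch of observations with second moment matrix $\widehat\Sigma$, we write $\langle u,v\rangle_\circ=u^T\widehat Dv$ and $\langle Tu,v\rangle_\circ=u^T(\widehat\Sigma-\widehat D)v$.

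The vector $Tu$ is generally dense, so the lasso cannot estimate it consistently. Nevertheless, the lasso nearly satisfies the *population* optimality conditions.

**Lemma 1.** *Let $(y,W)$ be centered and jointly Gaussian, with $\operatorname{var}(y)\le1$ and $\dim W\le d$. Suppose that $\Gamma=\operatorname{cov}(W)$ has eigenvalues in $[1/M,M]$, and put $\|b\|_\Gamma^2=b^T\Gamma b$ and $f=\Gamma^{-1}\operatorname{cov}(W,y)$. From $m$ independent copies, form*

$$\hat b\in\arg\min_b\Big\{\frac1{2m}\|\mathbf y-\mathbf Wb\|_2^2+\lambda\|b\|_1\Big\},\qquad z=\Gamma(f-\hat b).$$

*There is $A=A(M)$ such that the following hold when $A\sqrt{L/m}\le\lambda\le M^{-1/2}$ and $5L\le x\le cm$.*

1. *With probability at least $1-Cd^{-4}$, $\|z\|_\infty\le2\lambda$ and $z_j\hat b_j\ge0$ for all $j$.*
2. *For each fixed $v$ with $\lambda\|v\|_1\le\|v\|_\Gamma$, with probability at least $1-Ce^{-x}$,*

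$$\|\hat b\|_\Gamma\le\Big(1+\frac1{8M}\Big)\|f\|_\Gamma+C\sqrt{\frac xm},\qquad |v^Tz|\le2\lambda\|v\|_1+C\sqrt{\frac xm}\,\|v\|_\Gamma .$$

No sparsity of $f$ or $\Gamma^{-1}$ is assumed.

### 2.2 | Algorithm

Choose an integer $1\le h\le s$, which controls the running time. Put

$$\eta=\sqrt{\frac{tL}N},\quad \mu=\eta^2+\sqrt{\frac{hL}N},\quad Q=2\lceil2M\log(1/\eta)\rceil+2,\quad \omega_i=\min(i,Q+1-i).$$

Suppose that pilot estimates $(a_l,b_l,r_l)$ of $(\alpha_l,\beta_l,\rho_l)$ are available for $l\le j$. A *step* $S_j$ acts on a one-block vector $u$ and uses two new batches of size $m$. On the first batch, compute

$$g=\sum_{l\le j}r_l\{\langle a_l,u\rangle_\circ\, b_l+\langle b_l,u\rangle_\circ\, a_l\}. \tag{3}$$

On the second, with data matrix $\mathbf Z$, compute

$$S_j(u)=\arg\min_v\Big\{\frac1{2m}\|\mathbf Z(u-g)-\mathbf Zv\|_2^2+C_0\|u\|_2\sqrt{\frac Lm}\,\|v\|_1\Big\}, \tag{4}$$

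where $v$ ranges over the block opposite to $u$. We set $S_j(0)=0$. Apart from scaling and sample splitting, this is the deflated lasso update of Mai and Zhang (2019).

A *run* consists of $Q$ steps. For the $k$th pair, let $n_k=2^{-k-5}n$. Step $i$ of a run has $m=\lfloor n_k/\omega_i^2\rfloor$, and every other batch has size $\lfloor n_k\rfloor$. Runs from different starting points in the same stage share their batches. The set $\mathcal U_h$ of starting points is defined in Section 2.3.

**Algorithm 1.** Pilot estimate of the $k$th pair.

1. For each $u_0\in\mathcal U_h$, run $u_i=S_{k-1}(u_{i-1})$ for $i=1,\dots,Q$. Discard runs that reach zero.
2. On a new batch, scale $u_Q$ and $u_{Q-1}$ to unit sample variance, obtaining $a$ and $b$. Select the run that maximizes $\langle Ta,b\rangle_\circ-\sum_{l<k}r_l\langle a_l,a\rangle_\circ\langle b_l,b\rangle_\circ$.
3. Make one more run of $S_{k-1}$, on new batches, from the selected $a$. Keep the $t$ entries of largest magnitude in each of $u_Q$ and $u_{Q-1}$.
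4. On a new batch, scale these two vectors to unit sample variance. Call them $a_k$ and $b_k$, and set $r_k=\langle Ta_k,b_k\rangle_\circ$.

### 2.3 | Initialization

The starting points lie in the $Y$ block and do not depend on the data:

$$\mathcal U_h=\big\{u/(2\sqrt h):\ u\in\mathbb Z^q,\ \|u\|_0\le h,\ 0<\|u\|_2^2\le4h\big\}.$$

For $h=1$ these are multiples of the coordinate vectors.

**Lemma 2.** *We have $|\mathcal U_h|\le d^{8h}$, and every $z\in\mathbb R^q$ satisfies*

$$\max_{|J|\le h}\|z_J\|_2\le2\max_{u\in\mathcal U_h}u^Tz. \tag{5}$$

*For each $\Sigma\in\mathcal F$ and $k\le K$, some $u\in\mathcal U_h$ has $\langle u,\alpha_k\rangle\ge(2M)^{-1}\sqrt{h/s}\,\|u\|$.*

The best start may thus be almost orthogonal to $\alpha_k$. Part 1 of Lemma 1 lets the iteration amplify this small overlap.

### 2.4 | Correcting the sparser direction

Write $w=a_k+b_k$ and $\Delta=\alpha_k+\beta_k-w$. For any $\psi$,

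$$\langle(\rho_k-T)\psi,\Delta\rangle=\langle(T-\rho_k)\psi,w\rangle .$$

The right side can be estimated from data. To estimate $\langle u,\Delta\rangle$, we therefore seek $\psi$ such that $(\rho_k-T)\psi-u$ is almost orthogonal to $\Delta$. We build it from a Neumann series in which every multiplication by the deflated operator is replaced by a lasso step.

**Algorithm 2.** Final estimate of the $k$th pair.

1. For each $u=u_0\in\mathcal U_h$, run $u_i=S_k(u_{i-1})/r_k$ on new batches. Let $g_i$ be the vector (3) in step $i$. Collect the coefficients in (3) to write
$$\sum_{i=1}^Qg_i=\sum_{l\le k}\{c_l^+(a_l+b_l)+c_l^-(a_l-b_l)\}.$$
2. Set
$$\psi=\sum_{i=0}^{Q-1}u_i+\sum_{l<k}\frac{c_l^+(a_l+b_l)}{r_k-r_l}+\sum_{l\le k}\frac{c_l^-(a_l-b_l)}{r_k+r_l}.$$
On a new batch, compute $\hat\theta(u)=\langle u,a_k\rangle_\circ+r_k^{-1}\langle T\psi,w\rangle_\circ-\langle\psi,w\rangle_\circ$.
3. Using the same batch, output $\hat\beta_k=b_k$ and
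$$\hat\alpha_k\in\arg\min_{a\in\mathbb R^q}\big\{\|a\|_1:\ |u^T\widehat\Sigma_{YY}a-\hat\theta(u)|\le C_1\mu\ \text{ for all }u\in\mathcal U_h\big\}. \tag{6}$$

If an operation is undefined, the output is zero. For $h=1$, (6) is a Dantzig selector (Candès and Tao, 2007).

Since $\sum_i\omega_i^{-2}<4$, pair $k$ uses at most $27n_k<2^{-k}n$ observations. No instruction involves $K$, so the estimates are nested. Each pair costs $O(|\mathcal U_h|\log n)$ lasso fits and one linear program. For $h=1$ this means $O(q\log n)$ lasso fits.

## 3 | THEORIES

We count lasso problems and linear programs as solvable in polynomial time. We treat arithmetic and Gaussian sampling as exact, as in Remark 5.1 of Gao et al. (2017).

**Theorem 1.** *There are constants $C_0,C_1,C$, depending only on $M$, with the following property. If $1\le h\le s$ and $N\ge C(s/h)tL$, then for every $\Sigma\in\mathcal F$, with probability at least $1-Cd^{-2}$,*

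$$\ell(\hat\alpha_k,\alpha_k)\le C\Big\{\frac{sL}N+\frac sh\Big(\frac{tL}N\Big)^2\Big\},\qquad \ell(\hat\beta_k,\beta_k)\le C\,\frac{tL}N,\qquad k=1,\dots,K.$$

*The running time is $d^{O(h)}$.*

The lower bounds hold for each $k\le K$, along any sequence of problems that satisfies the following condition.

**(C4)** $K$, $M\ge16K$ and $\varepsilon>0$ are fixed, $s\to\infty$, $t\le n$, $q\ge s^2d^\varepsilon$ and $p\ge t^2d^\varepsilon$.

We use the planted clique hypothesis in the form of Hypothesis A of Gao et al. (2017).

**(PC)** Let $V\to\infty$ and $\limsup\log t/\log V<1/2$. Consider testing the random graph $G(V,1/2)$ against the same graph with a clique added on $t$ uniformly chosen vertices. For every randomized polynomial-time test, the sum of the two error probabilities has limit inferior at least $2/3$.

**Theorem 2.** *Assume (C4), (PC) and $\min(n,q)\ge std^\varepsilon$. Every randomized polynomial-time estimator $\tilde\alpha$ satisfies*

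$$\liminf_{n\to\infty}\ \sup_{\Sigma\in\mathcal F}\Pr\{\ell(\tilde\alpha,\alpha_k)\ge\delta_n\}\ge1/3$$

*in each of the following cases:*

1. *$N\ge st$ and $\delta_n=c\,st^2/(NL)^2$;*
2. *$N\le c\,st/L$ and $\delta_n=1/2$.*

Part 1 is the new barrier. In its hard instances the statistician knows a vector at distance $o(1)$ from $\alpha_k$, so the difficulty is not one of initialization. Part 2 gives the consistency barrier for unequal sparsity levels. Its assumptions require $\rho^2\lesssim d^{-\varepsilon}$, whereas Part 1 allows constant $\rho$.

The next theorem supplies the benchmark for unlimited computation.

**Theorem 3.** *Assume (C4) and $N\ge tL$. For large $n$,*

$$\inf_{\tilde\alpha}\sup_{\Sigma\in\mathcal F}\Pr\Big[\ell(\tilde\alpha,\alpha_k)\ge c\Big\{\frac{sL}N+\Big(\frac{tL}N\Big)^2\Big\}\Big]\ge\frac13 .$$

*The same holds for $\beta_k$ with the threshold $ctL/N$. If $K\ge2$, the bound $c(tL/N)^2$ for $\alpha_k$ already holds on a subclass in which $\Sigma_{YX}$ has rank $K$ and $\operatorname{span}(\alpha_1,\dots,\alpha_K)$ is known.*

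Taking $h=s$ and $h=1$ in Theorem 1 gives the two rates.

**Corollary 1.** *Assume (C4).*

1. *If $N\ge CtL$, the minimax rate is (2) for $\alpha_k$ and $tL/N$ for $\beta_k$.*
2. *If $N\ge CstL$, $\min(n,q)\ge std^\varepsilon$ and (PC) holds, the optimal polynomial-time rate for $\alpha_k$ is (1), up to a factor $O(L^4)$. The minimax rate for $\beta_k$ is attained in polynomial time.*

Ignoring logarithms, the sparser direction can be estimated as if its partner were known exactly when $t\lesssim\sqrt{sN}$. In polynomial time the condition becomes $t\lesssim\sqrt N$. For example, fix $\rho$ and take $p=q=n^2$, $s=n^{0.2}$ and $t=n^{0.6}$. The joint rate is $n^{-0.4}$, the optimal polynomial-time rate for $\alpha_k$ is $n^{-0.6}$, and its minimax rate is $n^{-0.8}$.

Planted cliques can be found in quasi-polynomial time, so (PC) cannot address large $h$. For that range we prove an unconditional statement about polynomials.

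**Theorem 4.** *Assume (C4) and let $1\le h\le s$. There are a constant $c'>0$, a matrix $\Sigma_0\in\mathcal F$ and a prior on $\mathcal F$, all with $\Sigma_{YY}=I$, such that the following hold.*

1. *Every $\Sigma$ in the support of the prior has $\ell\{\alpha_k(\Sigma_0),\alpha_k(\Sigma)\}\ge c(s/h)(t/N)^2$ if $N>c'st/h$. Otherwise this loss equals $2$.*
2. *Let $E_0$ and $E_1$ denote expectation under $\Sigma_0$ and under the mixture. Uniformly over polynomials $F$ of degree at most $h$ in the data, $|E_1F-E_0F|=o(1)\operatorname{var}_0(F)^{1/2}$.*

An estimator whose error is much smaller than this separation would distinguish the two hypotheses. Under the usual heuristic that degree $h$ corresponds to time $d^{O(h)}$ up to logarithms (Kunisky et al., 2022), Theorem 4 is evidence that both the rate and the sample size condition in Theorem 1 are optimal for every $h$, up to logarithmic factors.

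## 4 | DISCUSSION

In a model of known rank, the span of the sparser directions can be estimated without regard to the other side. Our results quantify two ways in which this fails for nested estimation. Separating the directions costs $(tL/N)^2$. If a weak additional pair may be present, a polynomial-time method pays that cost about $s$ times. Iterated lasso regression, followed by one correction, pays no more than this.

The sample splitting and the constants are chosen for the proofs, and we make no claim about numerical performance. The tuning uses $M$, $t$ and $\rho$, and Lemma 1 uses normality. Adaptive tuning, the logarithmic gap in Corollary 1, and optimality when $t\gg\sqrt p$ are not settled here.

## SUPPORTING INFORMATION

We use two standard facts.

**(G)** Let $\mathcal E$ be a $j$-dimensional space of linear functions of a centered Gaussian vector, and let $j+x\le m$. With probability at least $1-2e^{-x}$, for all $U,U'\in\mathcal E$, the average of $UU'$ over $m$ independent copies is within $C\sqrt{(j+x)/m}\,\operatorname{sd}(U)\operatorname{sd}(U')$ of $E(UU')$ (Vershynin, 2018, Theorem 4.6.1).

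**(H)** If $J,J'$ are independent uniform $j$-subsets of an $m$-set and $a\ge0$, then $Ee^{a|J\cap J'|}\le\exp\{(e^a-1)j^2/m\}$. This follows by comparison with sampling with replacement (Hoeffding, 1963, Theorem 4).

### Web Appendix A | Proof of Lemma 1

By homogeneity, assume $\|v\|_\Gamma=1$. The constants in this proof do not depend on $A$. Put

$$j_0=\lfloor cm/L\rfloor,\qquad \delta(j)=C\sqrt{(jL+x)/m}.$$

Apply (G) to the span of $y$, $W^Tv$ and the coordinates $W_J$, with $x+2|J|L$ in place of $x$, and sum over $J$. With probability at least $1-4e^{-x}$, the relative deviation on this span is at most $\delta(|J|)$ for every $|J|\le2j_0$. Choose $c$ so small that $\delta(2j_0)\le1/4$, and work on this event.

*Sparsity.* Suppose that $b$ satisfies

$$\mathbf W^T(\mathbf y-\mathbf Wb)/m=\lambda\zeta+\nu\Gamma v,\qquad \zeta\in\partial\|b\|_1, \tag{A1}$$

with $\|\mathbf y-\mathbf Wb\|_2^2\le Cm$ and $|\nu|\le C$. We claim that $\|b\|_0\le j_0$. Otherwise, restrict (A1) to a set $J$ of $j_0$ nonzero coordinates. Since $\|\mathbf W_J\|_{op}^2\le2Mm$ and $\|\Gamma v\|_2\le\sqrt M$, we get $\lambda\sqrt{j_0}\le C$. But $\lambda\sqrt{j_0}\ge A\sqrt{c/2}$, which is a contradiction for large $A$.

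The lasso solution satisfies (A1) with $\nu=0$ and some subgradient $\hat\zeta$. Its residual norm is at most $\|\mathbf y\|_2$. Thus $j=\|\hat b\|_0\le j_0$.

*The norm bound.* Multiplying (A1) by $\hat b$ gives $\|\mathbf W\hat b\|_2^2\le\mathbf y^T\mathbf W\hat b$. Hence $\{1-\delta(j)\}\|\hat b\|_\Gamma\le\|f\|_\Gamma+\delta(j)$. As $\|f\|_\Gamma\le1$,

$$\|\hat b\|_\Gamma\le\|f\|_\Gamma+3\delta(j).$$

Restricting (A1) to the support of $\hat b$ gives

$$\lambda\sqrt j\le C\{\|f-\hat b\|_\Gamma+\delta(j)\}\le C\{\|f\|_\Gamma+\delta(j)\}.$$

Also $\delta(j)\le C\lambda\sqrt j/A+C\sqrt{x/m}$. For large $A$, these two inequalities imply $3\delta(j)\le\|f\|_\Gamma/(8M)+C\sqrt{x/m}$. This proves the norm bound.

*Leaving out one direction.* Put $\vartheta=v^T\Gamma f$, so that $|\vartheta|\le1$. The variables

$$y_\perp=y-\vartheta W^Tv,\qquad W_\perp=W-(W^Tv)\Gamma v$$

are jointly independent of $W^Tv\sim N(0,1)$. On the hyperplane $\{b:v^T\Gamma b=\vartheta\}$ we have $y-W^Tb=y_\perp-W_\perp^Tb$.

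Let $b_0$ be the minimizer of the lasso criterion on this hyperplane that has least Euclidean norm. It is a function of the sample of $(y_\perp,W_\perp)$. Its residual $R_0=\mathbf y-\mathbf Wb_0$ is therefore independent of $\mathbf Wv$. Comparison with the feasible point $\vartheta v$ shows that

$$\|R_0\|_2^2\le\|\mathbf y_\perp\|_2^2+2m\lambda\|v\|_1\le Cm.$$

By independence, $|(\mathbf Wv)^TR_0|\le\sqrt{2x}\,\|R_0\|_2$ outside an event of probability $2e^{-x}$. Hence $|(\mathbf Wv)^TR_0|/m\le C\sqrt{x/m}$.

The vector $b_0$ satisfies (A1) with a subgradient $\zeta_0$ and a Lagrange multiplier $\nu$. Multiplying that equation by $v$ gives

$$|\nu|\le\lambda\|v\|_1+C\sqrt{x/m}\le C.$$

So $b_0$ is $j_0$-sparse, and $b_1=\hat b-b_0$ is $2j_0$-sparse. Subtracting the two versions of (A1),

$$\mathbf W^T\mathbf Wb_1/m=\lambda(\zeta_0-\hat\zeta)+\nu\Gamma v.$$

Subgradients are monotone, so $(\zeta_0-\hat\zeta)^Tb_1\le0$. Multiplying by $b_1$ gives $\tfrac34\|b_1\|_\Gamma^2\le|\nu|\|b_1\|_\Gamma$, and hence $\|b_1\|_\Gamma\le2|\nu|$.

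Finally, $v^Tz=-v^T\Gamma b_1$ and $\lambda v^T\hat\zeta=(\mathbf Wv)^T(R_0-\mathbf Wb_1)/m$. Therefore

$$|v^Tz-\lambda v^T\hat\zeta|\le C\sqrt{x/m}+\tfrac14\|b_1\|_\Gamma\le\tfrac12\lambda\|v\|_1+C\sqrt{x/m}. \tag{A2}$$

This proves Part 2. For Part 1, apply (A2) to each coordinate direction with $x=5L$. For large $A$ it gives $|z_j-\lambda\hat\zeta_j|\le\lambda$ for all $j$, which implies both assertions. ∎

### Web Appendix B | Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** An integer vector with $\|u\|_2^2\le4h$ has $\|u\|_1\le4h$. There are at most $(2q+1)^{4h}\le d^{8h}$ such vectors.

Given $J$ with $z_J\ne0$, put $v=z_J/\|z_J\|_2$ and round each entry of $2\sqrt h\,v$ toward zero. After division by $2\sqrt h$, this gives $u\in\mathcal U_h$ supported in $J$ with $\|u-v\|_2<1/2$. This proves (5).

Now take $z=\Sigma_{YY}\alpha_k$. Since $z^T\alpha_k=1$ and $\|\alpha_k\|_2\le\sqrt M$, the restriction of $z$ to the support of $\alpha_k$ has norm at least $M^{-1/2}$. Its $h$ largest entries have norm at least $\sqrt{h/(sM)}$. Apply (5) and $\|u\|\le\sqrt M$. ∎

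We turn to Theorem 1. Its hypothesis allows us to take $\eta\sqrt{s/h}$, and hence $\eta Q$, smaller than any constant depending on $M$. Note that $\mu\le2\eta$ and $Q\le Cd$. Put

$$x=12hL,\qquad \kappa=1-1/(2M),$$

so that $\kappa^{Q-1}\le\eta^2$. Probabilities below are conditional on all earlier batches. Let

$$T_ju=Tu-\sum_{l\le j}\rho_l\{\langle\alpha_l,u\rangle\beta_l+\langle\beta_l,u\rangle\alpha_l\}.$$

This operator has norm $\rho_{j+1}$.

Call pilot $l$ *accurate* if $a_l$ and $b_l$ are $t$-sparse and, after a joint change of sign of $(\alpha_l,\beta_l)$ if necessary,

$$\|a_l-\alpha_l\|+\|b_l-\beta_l\|\le C\eta,\qquad \big|\|a_l\|-1\big|+\big|\|b_l\|-1\big|+|r_l-\rho_l|/\rho\le C\mu .$$

We prove accuracy by induction on $l$. The constants grow with $l$, which is harmless because $K\le M$.

**Lemma 3.** *Suppose that pilots $1,\dots,j$ are accurate. Fix a one-block vector $u$ and a $4t$-sparse vector $v$. In step $i$ of a run, write $u^+=S_j(u)$, $f=Tu-g$ and $\epsilon_i=C\omega_i\rho\eta$. With probability at least $1-Ce^{-x}$, the coefficients in (3) are at most $C\rho\|u\|$ in magnitude, and*

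$$\|f-T_ju\|\le\epsilon_i\|u\|, \tag{B1}$$

$$\|u^+\|\le\big[\{1+1/(8M)\}\rho_{j+1}+\epsilon_i\big]\|u\|,\qquad|\langle f-u^+,v\rangle|\le\epsilon_i\|u\|\|v\|. \tag{B2}$$

*With probability at least $1-Cd^{-4}$, the vector $z=D(f-u^+)$ satisfies*

$$\sqrt{tM}\,\|z\|_\infty\le\epsilon_i\|u\|,\qquad z_lu^+_l\ge0\ \text{ for all }l. \tag{B3}$$

*Proof.* The batch size satisfies $\sqrt{x/m}+\sqrt{tL/m}\le C\omega_i\rho\eta$, which is small. By (G), each inner product in (3) has error at most $C\sqrt{x/m}\,\|u\|$. With the accuracy of the pilots, this gives the bound on the coefficients and (B1).

Condition on the first batch. The response $Z^T(u-g)$ has population regression vector $f$. Its standard deviation is at most $C'\|u\|_2$. Here $C'$ depends on $M$ but not on $C_0$, because the pilots have norm at most 2 and $|r_l|\le1$. Divide the response by $C'\|u\|_2$ and take $C_0=AC'$. Lemma 1 then applies with $\lambda=A\sqrt{L/m}$.

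The component $v'$ of $v$ in the block of $u^+$ satisfies $\lambda\|v'\|_1\le C\sqrt{tL/m}\,\|v'\|\le\|v'\|$. Part 2 of Lemma 1 and (B1) give (B2), and Part 1 gives (B3). ∎

**Lemma 4.** *Suppose that pilots $1,\dots,k-1$ are accurate. Let $u_0$ be a fixed vector in the $Y$ block with $\langle u_0,\alpha_k\rangle>0$, and run $u_i=S_{k-1}(u_{i-1})$. Let $w_i=\alpha_k$ for even $i$ and $w_i=\beta_k$ for odd $i$. Let $\tau_i$ be the tangent of the angle between $u_i$ and $w_i$ for $\langle\cdot,\cdot\rangle$. If $\eta\tau_0\le c$, then with probability at least $1-Cd^{-3}$ all these angles are acute and $\tau_{Q-1}+\tau_Q\le C\eta$.*

*Proof.* Write $u_i=\gamma_iw_i+u_i^\perp$ with $\langle u_i^\perp,w_i\rangle=0$. We have $T_{k-1}w_{i-1}=\rho_kw_i$. The vector $T_{k-1}u_{i-1}^\perp$ is orthogonal to $w_i$ and has norm at most $\rho_{k+1}\|u_{i-1}^\perp\|$.

Let $f$ and $z$ be as in Lemma 3. Since $\|w_i\|_1\le\sqrt{tM}$, (B1) and (B3) give

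$$\gamma_i=\langle f,w_i\rangle-z^Tw_i\ge\rho_k\gamma_{i-1}-2\epsilon_i\|u_{i-1}\|.$$

Next, $\|u_i^\perp\|^2=\langle f,u_i^\perp\rangle-z^Tu_i^\perp$. Outside the support of $w_i$, the vectors $u_i^\perp$ and $u_i$ agree. By (B3), those coordinates contribute nonnegatively to $z^Tu_i^\perp$. The remaining coordinates contribute at most $\sqrt{tM}\|z\|_\infty\|u_i^\perp\|$ in magnitude. Hence

$$\|u_i^\perp\|\le\rho_{k+1}\|u_{i-1}^\perp\|+2\epsilon_i\|u_{i-1}\|.$$

Using $\|u_{i-1}\|\le\gamma_{i-1}(1+\tau_{i-1})$, we obtain

$$\tau_i\le\frac{\rho_{k+1}\tau_{i-1}+2\epsilon_i(1+\tau_{i-1})}{\rho_k-2\epsilon_i(1+\tau_{i-1})}$$

whenever the denominator is positive.

By (C2), $\rho_{k+1}/\rho_k\le1-1/M$ and $\rho_k\ge\rho/M$. So there is $c_1>0$ such that

$$\omega_i\eta(1+\tau_{i-1})\le c_1 \tag{B4}$$

implies $\gamma_i>0$ and $\tau_i\le\kappa\tau_{i-1}+C\omega_i\eta$. If (B4) holds up to step $i$, then $\omega_j\le\omega_i+i-j$ yields

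$$\tau_i\le\kappa^i\tau_0+C\eta\sum_{j\le i}\kappa^{i-j}\omega_j\le\kappa^i\tau_0+C\omega_i\eta .$$

The left side of (B4) at step $i+1$ is then at most $\eta Q(1+C\eta Q)+\eta\tau_0(i+1)\kappa^i$. This is below $c_1$ when $\eta Q$ and $\eta\tau_0$ are small. Thus (B4) holds throughout. The conclusion follows from $\kappa^{Q-1}\le\eta^2$ and $\omega_{Q-1},\omega_Q\le2$. ∎

**Lemma 5.** *If pilots $1,\dots,k-1$ are accurate, then pilot $k$ is accurate with probability at least $1-Cd^{-3}$.*

*Proof.* By Lemma 2, one starting point has $\tau_0\le2M\sqrt{s/h}$, so Lemma 4 applies to its run.

For any run, let $\bar a,\bar b$ be its last two iterates, scaled to unit population variance. By (G) and a union bound over $\mathcal U_h$, every selection statistic is within $C\rho\eta$ of $\langle T_{k-1}\bar a,\bar b\rangle$. For the good run this quantity is at least $\rho_k-C\rho\eta$. The selected run therefore has $\|T_{k-1}\bar a\|\ge\rho_k-C\rho\eta$. Since

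$$\|T_{k-1}\bar a\|^2\le\rho_{k+1}^2+(\rho_k^2-\rho_{k+1}^2)\langle\bar a,\alpha_k\rangle^2,$$

it has $\langle\bar a,\alpha_k\rangle^2\ge1-C\eta\ge1/2$. After a choice of sign, Lemma 4 applies to the second run with $\tau_0\le1$.

Keeping the $t$ largest entries of a vector at most doubles its Euclidean distance from any $t$-sparse vector. The truncated iterates thus make angles $O(\eta)$ with $\alpha_k$ and $\beta_k$. Write their unit versions as $\gamma\alpha_k+a^\perp$ and $\gamma'\beta_k+b^\perp$. Their correlation is

$$\rho_k\gamma\gamma'+\langle Ta^\perp,b^\perp\rangle=\rho_k+O(\rho\eta^2).$$

By (G), the final normalization and the sample correlation add errors $O(\sqrt{x/n})=O(\rho\mu)$. ∎

**Lemma 6.** *If pilots $1,\dots,k$ are accurate, then with probability at least $1-Cd^{-3}$,*

$$\max_{u\in\mathcal U_h}|\hat\theta(u)-\langle u,\alpha_k\rangle|\le C\mu .$$

*Proof.* Write $r=r_k$ and $w^*=\alpha_k+\beta_k$. The vector $\Delta=w^*-w$ is determined by earlier batches. It is $4t$-sparse and has norm $O(\eta)$. Apply Lemma 3 with $v=\Delta$ to every step of every run in Algorithm 2, without requiring (B3). The total failure probability is at most $CQd^{8h}e^{-x}\le Cd^{-3}$.

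Fix $u\in\mathcal U_h$, so that $\|u\|\le\sqrt M$. By (B2), (C2) and $|r-\rho_k|\le C\rho\eta$, we have $\|u_i\|\le\kappa^i\|u\|$. Hence $|c_l^\pm|\le C\rho$. The denominators in $\psi$ are at least $\rho/(2M)$ in magnitude, so $\|\psi\|\le C$.

Put $\xi_i=Tu_{i-1}-g_i-ru_i$. By (B2),

$$\sum_{i=1}^Q|\langle\xi_i,\Delta\rangle|\le C\rho\eta^2\sum_{i\ge1}i\kappa^{i-1}\le C\rho\eta^2. \tag{B5}$$

Summing the definitions of the $\xi_i$ gives the exact identity

$$ru=(r-T)\sum_{i=0}^{Q-1}u_i+\sum_{i=1}^Qg_i+\sum_{i=1}^Q\xi_i+ru_Q .$$

Accuracy of the pilots implies $\|(r-T)(a_l\pm b_l)-(r\mp r_l)(a_l\pm b_l)\|\le C\rho\eta$. By the definition of $\psi$, the identity becomes

$$ru=(r-T)\psi+c_k^+w+\sum_{i=1}^Q\xi_i+R,\qquad\|R\|\le C\rho\eta. \tag{B6}$$

Take the inner product of (B6) with $\Delta$. The last two terms contribute $O(\rho\eta^2)$, by (B5) and the Cauchy–Schwarz inequality. The second contributes $O(\rho\mu)$, because

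$$2\langle w,\Delta\rangle=\|w^*\|^2-\|w\|^2-\|\Delta\|^2=O(\mu).$$

Since $Tw^*=\rho_kw^*$, the first contributes

$$(r-\rho_k)\langle\psi,w^*\rangle+\langle(T-r)\psi,w\rangle=\langle(T-r)\psi,w\rangle+O(\rho\mu).$$

As $u$ lies in the $Y$ block, $\langle u,\Delta\rangle=\langle u,\alpha_k-a_k\rangle$. Dividing by $r\ge\rho/(2M)$,

$$\langle u,\alpha_k\rangle=\langle u,a_k\rangle+r^{-1}\langle T\psi,w\rangle-\langle\psi,w\rangle+O(\mu).$$

Apply (G) to the block components of $u$, $\psi$ and $w$, and take a union bound over $\mathcal U_h$. Passing to sample versions adds an error $O(\rho^{-1}\sqrt{x/n})=O(\mu)$. ∎

**Proof of Theorem 1.** By induction, Lemma 5 shows that all $K$ pilots are accurate. This proves the bound for $\hat\beta_k$.

By Lemma 6 and (G), $\alpha_k$ is feasible in (6) when $C_1$ is large. Put $v=\hat\alpha_k-\alpha_k$. Since $\|\hat\alpha_k\|_1\le\|\alpha_k\|_1$, we have $\|v\|_1\le2\sqrt s\|v\|_2$. Feasibility of both vectors and (5) give

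$$\max_{|J|\le h}\|(\widehat\Sigma_{YY}v)_J\|_2\le4C_1\mu .$$

For $j\le s$, sort the coordinates of $v$ by decreasing magnitude and cut them into consecutive groups $J_1,J_2,\dots$ of size $j$. Then

$$\sum_l\|v_{J_l}\|_2\le\|v\|_2+\|v\|_1/\sqrt j\le3\sqrt{s/j}\,\|v\|_2. \tag{B7}$$

With $j=h$, this gives $v^T\widehat\Sigma_{YY}v\le12C_1\mu\sqrt{s/h}\,\|v\|_2$.

With $j=s$, (B7) and (G), applied to all sets of $2s$ coordinates, give

$$v^T\widehat\Sigma_{YY}v\ge\big(M^{-1}-C\sqrt{sL/n}\big)\|v\|_2^2\ge\|v\|_2^2/(2M).$$

Therefore $\|v\|^2\le C(s/h)\mu^2\le C\{sL/N+(s/h)\eta^4\}$. The failure probabilities sum to at most $Cd^{-2}$. ∎

### Web Appendix C | Proofs of the lower bounds

All the hard instances have the form

$$Y\sim N(0,I_q),\qquad X=B^TY+W,\qquad W\sim N(0,I_p)\text{ independent of }Y.$$

Here $\Sigma_{YX}=B$ and $\Sigma_{XX}=I+B^TB$. A singular value $b$ of $B$ gives the canonical correlation $b/\sqrt{1+b^2}$. The corresponding $\alpha$ is the left singular vector, and $\beta$ is the right singular vector divided by $\sqrt{1+b^2}$.

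Let $e_l$ denote coordinate vectors, and put

$$\sigma_l=\rho\,\frac{K+1-l}{2K+2}\quad(0\le l\le K+1),\qquad B_0=\sum_{l=1}^K\sigma_le_le_l^T .$$

Consecutive $\sigma_l$ differ by at least $\rho/(4K)$. The map $b\mapsto b/\sqrt{1+b^2}$ has derivative in $[1/2,1]$ on $[0,3/4]$. By Weyl's inequality and $M\ge16K$, conditions (C1) and (C2) hold whenever

$$\|B-B_0\|_{op}\le\rho/(16K). \tag{L1}$$

The model $\Sigma_0$ given by $B_0$ lies in $\mathcal F$ and has $\alpha_k=e_k$.

Let $\mathcal R\subset\{K+1,\dots,q\}$ and $\mathcal C\subset\{K+1,\dots,p\}$, with $s/8\le|\mathcal R|<s$ and $t/8\le|\mathcal C|<t$. We use two types of alternative of the form $B=B_0+v1_{\mathcal C}^T$.

*Type A.* Here $v=\nu_0e_k+\nu1_{\mathcal R}$ with $\nu_0,\nu>0$, and (L1) holds. Only the block with rows $\{k\}\cup\mathcal R$ and columns $\{k\}\cup\mathcal C$ changes, so the model lies in $\mathcal F$. In the basis $e_k,\ 1_{\mathcal R}/\sqrt{|\mathcal R|}$, the vector $\alpha_k=(\cos\phi,\sin\phi)$ is the leading eigenvector of

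$$\begin{pmatrix}\sigma_k^2+\nu_0^2|\mathcal C|&\nu_0\nu|\mathcal C|\sqrt{|\mathcal R|}\\ \nu_0\nu|\mathcal C|\sqrt{|\mathcal R|}&\nu^2|\mathcal C||\mathcal R|\end{pmatrix}.$$

The first diagonal entry is the larger, so $0<\phi<\pi/4$. The leading eigenvalue is at most $\rho^2$, so the second row gives $\tan\phi\ge\nu_0\nu|\mathcal C|\sqrt{|\mathcal R|}/\rho^2$. Thus

$$\ell(e_k,\alpha_k)\ge c\,\nu_0^2\nu^2st^2/\rho^4. \tag{L2}$$

*Type B.* Here $v=\nu1_{\mathcal R}$, and $\nu\sqrt{|\mathcal R||\mathcal C|}$ is within $\rho/(16K)$ of $\sigma_0$. This adds a new sparse leading pair and moves each of the others down one place. The model lies in $\mathcal F$, and $\ell(e_k,\alpha_k)=2$.

**Proof of Theorem 2.** Put $V=\lfloor t^2d^\varepsilon\rfloor$. Since $V\le p\le d$, (PC) applies to cliques of size $t$. Also $d$ is bounded by a polynomial in $V$. We transform a graph on $V$ vertices into a CCA sample.

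*Step 1: a rectangular block with one known row.* Take disjoint fixed sets of $q_0=\lfloor sV/(2t)\rfloor$ row vertices and $p_0=\lfloor V/2\rfloor$ column vertices, and form their adjacency matrix. For large $n$, $q_0+K\le\min(n,q)$ and $p_0+K\le p$. Label the rows and the columns starting from $K+1$.

Add a row of independent fair bits, labeled $k$. In each column whose added bit is zero, replace all the other entries by new fair bits. Without a clique, all entries of the resulting matrix are independent fair bits.

With a clique, let $\mathcal R$ and $\mathcal C_0$ be its row and column vertices. Let $\mathcal C\subset\mathcal C_0$ consist of those columns whose added bit is one. By Chebyshev's inequality, $|\mathcal R|/s\to1/2$ and $|\mathcal C|/t\to1/4$ in probability.

Condition on $\mathcal R$, $\mathcal C$ and $|\mathcal C_0|$. The entries in $(\{k\}\cup\mathcal R)\times\mathcal C$ equal one. All others are independent fair bits, except that row $k$ is forced to be zero on $\mathcal C_0\setminus\mathcal C$. This is a uniform subset, of a fixed size at most $t$, of the columns outside $\mathcal C$. The chi-squared divergence of this part of row $k$ from fair bits is $E2^{|J\cap J'|}-1$, for two independent such subsets $J,J'$. By (H) it is at most $\exp\{t^2/(p_0-t)\}-1=o(1)$. We may therefore ignore the exception, at a cost $o(1)$ in total variation.

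*Step 2: Gaussian entries.* This step is a version of the device of Ma and Wu (2015) and Brennan et al. (2018). Let $\varphi_\theta$ be the $N(\theta,1)$ density, with $\theta=1/(5\sqrt L)$. Replace each one by a draw from $\varphi_\theta$. Replace each zero by a draw from the density proportional to $(2\varphi_0-\varphi_\theta)_+$. Rejection sampling from $\varphi_0$ accepts with probability at least $1/2$, so $O(L)$ trials per entry suffice with probability $1-o(1)$.

The normalizing constant is at least one. The density of the image of a fair bit thus exceeds $\varphi_0$ by at most $(\varphi_\theta-2\varphi_0)_+/2$. Its total variation distance from $N(0,1)$ is at most

$$\Pr\{N(0,1)>\theta^{-1}\log2-\theta/2\}\le d^{-4}.$$

There are at most $d^2$ entries. Up to total variation $o(1)$, we obtain a matrix $H$ of independent unit-variance Gaussians. Its mean is $\theta$ on $(\{k\}\cup\mathcal R)\times\mathcal C$ and zero elsewhere. Without a clique its mean is zero.

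*Step 3: independent observations.* Draw an $n\times q$ standard Gaussian matrix $\mathbf Y$. Let $\mathbf Y_0$ consist of its $q_0+1$ columns that label the rows of $H$. Since $q_0+1\le n$, we have $\|\mathbf Y_0\|_{op}\le3\sqrt n$ with probability $1-o(1)$. For $\gamma\le1/(3\sqrt n)$ and a new standard Gaussian matrix $G$, set

$$\mathbf X_0=\gamma\mathbf Y_0H+(I_n-\gamma^2\mathbf Y_0\mathbf Y_0^T)^{1/2}G .$$

Given $\mathbf Y$, $\mathcal R$ and $\mathcal C$, the columns of $\mathbf X_0$ are independent with covariance $I_n$, and its mean is $\gamma\mathbf Y_0E(H)$. Use them as columns $K+1,\dots,K+p_0$ of $\mathbf X$. Generate the other columns from $\mathbf Y$ according to $B_0$.

Up to total variation $o(1)$, the rows of $(\mathbf Y,\mathbf X)$ are now a sample from $\Sigma_0$ if there is no clique. If there is one, they are conditionally a sample from the model with $v=\gamma\theta(e_k+1_{\mathcal R})$.

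*Step 4: the test.* For Part 1, take $\gamma=1/(3\sqrt n)$, so that $\nu_0^2=\nu^2=1/(225nL)$. With probability $1-o(1)$ we have $\|v\|_2^2|\mathcal C|\le st/(225nL)\le\rho^2/(225L)$, and the alternative is of Type A. By (L2), $\ell(e_k,\alpha_k)\ge4\delta_n$ with $\delta_n=c\,st^2/(NL)^2$.

For Part 2, delete row $k$ of $H$ before Step 3, and choose $\gamma\theta=\sigma_0\sqrt{8/(st)}$. This is permitted when $N\le st/(450L)$. With probability $1-o(1)$ the alternative is of Type B, and $\ell(e_k,\alpha_k)=4\delta_n$ with $\delta_n=1/2$.

In both cases, declare that a clique is present when $\ell(\tilde\alpha,e_k)\ge\delta_n$. As $\Sigma_{YY}=I$, this test runs in polynomial time. Since $\ell^{1/2}$ satisfies the triangle inequality, its two error probabilities sum to at most

$$2\sup_{\Sigma\in\mathcal F}\Pr\{\ell(\tilde\alpha,\alpha_k)\ge\delta_n\}+o(1).$$

The theorem follows from (PC). ∎

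**Proof of Theorem 3.** It suffices to prove the two terms separately.

*The first-order terms.* By the sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10) and (C4), there are at least $e^{csL}$ unit vectors $u\in\mathbb R^q$ that are $(s-1)$-sparse, vanish on $\{1,\dots,K\}$ and have pairwise distances at least $c$. In $B_0$, replace $\sigma_ke_ke_k^T$ by

$$\sigma_k\big(\sqrt{1-\gamma^2}\,e_k+\gamma u\big)e_k^T,\qquad \gamma^2=c_2sL/N\le1/2 .$$

These models lie in $\mathcal F$, and their $k$th directions have pairwise loss at least $c\gamma^2$. The Kullback–Leibler divergence between two of the samples is $n\|B-B'\|_F^2/2\le N\gamma^2$. For small $c_2$, Fano's inequality gives the bound $csL/N$. Perturbing the right singular vector in the same way gives $ctL/N$ for $\beta_k$, since $\Sigma_{XX}\succeq I$.

*The second-order term.* Choose $j$ with $k\in\{j,j+1\}$ and $j+1\le\max(K,2)$. Let $B=B_0+v1_{\mathcal C}^T$, where $v=\nu(e_j+e_{j+1})$, $\nu^2=c_3L/n$, and $\mathcal C$ is a uniform subset of $\{K+1,\dots,p\}$ of size $t-2$. Since $N\ge tL$, (L1) holds for small $c_3$, and the model lies in $\mathcal F$.

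The directions $\alpha_j,\alpha_{j+1}$ are obtained by rotating $e_j,e_{j+1}$ through an angle $\phi\in(0,\pi/4)$ with

$$\tan2\phi=\frac{2\nu^2(t-2)}{\sigma_j^2-\sigma_{j+1}^2}\ge c\,\frac{tL}N .$$

Hence $\ell(e_k,\alpha_k)\ge c(tL/N)^2$. If $K\ge2$, the rank is $K$ and the span of the $\alpha_l$ is that of $e_1,\dots,e_K$.

Let $\mathcal C'$ be an independent copy of $\mathcal C$. Conditioning on $\mathbf Y$ shows that the chi-squared divergence of the mixture from $\Sigma_0$ satisfies

$$1+\chi^2=E\exp\big(|\mathcal C\cap\mathcal C'|\,\|\mathbf Yv\|_2^2\big)=E\big(1-4\nu^2|\mathcal C\cap\mathcal C'|\big)^{-n/2}\le E\exp\big(4n\nu^2|\mathcal C\cap\mathcal C'|\big).$$

The inequality uses $4\nu^2t\le1/2$. If $c_3\le\varepsilon/8$, (H) bounds the right side by $\exp\{d^{\varepsilon/2}t^2/(p-K)\}\to1$. The total variation distance thus tends to zero. The test in Step 4 above then shows that every estimator has loss at least $c(tL/N)^2$ with probability at least $1/2-o(1)$ under some member of this family or under $\Sigma_0$. ∎

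**Proof of Theorem 4.** Take $\mathcal R$ and $\mathcal C$ independent and uniform, of sizes $s-1$ and $t-1$. We choose a small constant $c'$, and then a constant $c_4$ that is small relative to $c'$.

If $N\le c'st/h$, use Type B with $\nu_0=0$ and $\nu^2=\sigma_0^2/(|\mathcal R||\mathcal C|)\le\rho^2/(st)$. Then

$$n(\nu_0^2+h\nu^2)\le c',\qquad\sqrt{nh}\,\|v\|_2^2\le\sqrt{Nh}/t\le\sqrt{c'} .$$

If $N>c'st/h$, use Type A with $\nu_0^2=c_4/n$ and $\nu^2=c_4/(nh)$. Then $\|v\|_2^2\le2c_4s/(nh)$. It follows that $t\|v\|_2^2\le2c_4\rho^2/c'$, so (L1) holds, and (L2) gives Part 1. Since $nh>c's^2$,

$$n(\nu_0^2+h\nu^2)=2c_4,\qquad\sqrt{nh}\,\|v\|_2^2\le2c_4/\sqrt{c'} .$$

We now prove Part 2. The matrix $\mathbf Y$ and the first $K$ columns of $\mathbf X$ have the same law under both hypotheses. Given these, the remaining columns form a standard Gaussian matrix, shifted by $(\mathbf Yv)1_{\mathcal C}^T$ under the alternative.

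For a standard Gaussian vector with a random shift $m$, the projection of the likelihood ratio on polynomials of degree at most $h$ has squared norm $\sum_{j=0}^hE(m^Tm')^j/j!$, where $m'$ is an independent copy of $m$ (Kunisky et al., 2022, Theorem 2.6). Apply this conditionally, average, and use the Cauchy–Schwarz inequality. With primes denoting an independent draw from the prior,

$$\frac{(E_1F-E_0F)^2}{\operatorname{var}_0F}\le\sum_{j=1}^h\frac{E|\mathcal C\cap\mathcal C'|^j}{j!}\;E\big|(\mathbf Yv)^T\mathbf Yv'\big|^j. \tag{L3}$$

By (H) and (C4), $E|\mathcal C\cap\mathcal C'|^j/j!\le Ee^{|\mathcal C\cap\mathcal C'|}-1=o(1)$, uniformly in $j\ge1$. In the same way, $E|\mathcal R\cap\mathcal R'|^j\le j!\le h^j$ for $j\le h$ and large $n$.

Given $v$ and $v'$, the variable $(\mathbf Yv)^T\mathbf Yv'$ is a sum of $n$ independent products of Gaussians. Its mean is $n(\nu_0^2+\nu^2|\mathcal R\cap\mathcal R'|)$. By Bernstein's inequality and $j\le h\le n$,

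$$\big\{E|(\mathbf Yv)^T\mathbf Yv'|^j\big\}^{1/j}\le n(\nu_0^2+h\nu^2)+C\sqrt{nh}\,\|v\|_2^2 .$$

In both cases the right side is at most $1/2$, by the choice of $c'$ and $c_4$. Hence (L3) is at most $o(1)\sum_{j\ge1}2^{-j}=o(1)$. ∎
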